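\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{leftmargin=*,noitemsep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\hL}{\widehat{\mathfrak{L}}}
\newcommand{\hM}{\widehat{\mathfrak{M}}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\seta}{\eta^\star}
\newcommand{\hxi}{\hat{\xi}}
\newcommand{\sxi}{\xi^\star}
\DeclareMathOperator{\softmax}{softmax}

\title{Concentration of exponential tilt estimates via a Gaussian integral}
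\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential tilting reweights labeled source data so that they resemble an unlabeled target domain. \citet{maity2023} gave a concentration bound for the fitted tilt parameters and importance weights. Their proof combines a consistency theorem, an expansion of the score equations, and chaining. We give a short elementary proof that needs none of these. After linearizing the log-normalizer, we control the sampling error at all parameter values at once by comparing two Gaussian integrals. The only concentration result we quote is Hoeffding's lemma. Our bound has explicit constants, holds at all sample sizes, and removes a logarithmic factor. It also uses a weaker curvature assumption which, unlike the original one, is compatible with the invariance of the objective.
\end{abstract}

\section{Introduction}

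A classifier is often trained on one population and used on another, for which no labels are available. If the ratio between the two distributions were known, one could evaluate and retrain the classifier by weighting the training sample. Exponential Tilt Reweighting Alignment (ExTRA), due to \citet{maity2023}, estimates this ratio within a log-linear family. The main theorem of that paper, in its Section 4.2, bounds the errors of the fitted parameters and weights. The guarantees for model evaluation and fine-tuning are derived from it.

In this paper, we look for a simpler proof of that theorem. There are three obstacles: the objective contains the logarithm of a sample mean, it need not be concave, and it depends on an estimated classifier. We deal with the first by the inequality $\log t\le t-1$, with the second by integrating the exponentiated sampling error over the parameter space, and with the third by the Lipschitz continuity of the softmax. Our contributions are the following:
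\begin{itemize}
\item In Section \ref{sec:growth} we observe that the original curvature assumption cannot hold as printed, and we weaken it to a condition that regular identifiable models satisfy.
\item In Section \ref{sec:concentration} we state an explicit bound under the weaker condition (Theorem \ref{thm:main}) and recover the original theorem from it (Corollary \ref{cor:original}).
\item In Appendix \ref{app:proofs} we give the complete proof. It uses no result of \citet{maity2023} and no empirical process theory.
\end{itemize}

\section{Related work}

\textbf{Exponential tilt estimation.} The closest work is the original proof \citep[Appendix A.4]{maity2023}. It first localizes the estimate, for large samples, with an argmax consistency theorem. It then expands the score equations in the logits of the classifier. The score contains a sample mean and a ratio of two further sample means, so the proof bounds three empirical processes by chaining and proves a lower bound for the denominator. We keep its split of the error into a classifier part and a sampling part, and we too use the derivative of the softmax for the former. Related tilt models have since been applied to missing outcomes \citep{maity2025}, group-label shift \citep{cheng2025} and conformal prediction \citep{choi2026}. We are not aware of a second proof of the concentration theorem.

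\textbf{Rates for nonconvex empirical risks} are usually obtained by localization, chaining and peeling; see \citet{zekhnini2026} for a recent treatment. Nearer to our approach, \citet{golubev2009} pass from pointwise exponential moments of a contrast to its supremum by integrating local maxima, which they control through local entropy. For the present objective a deterministic Taylor bound makes the entropy step unnecessary. Subtracting a quadratic from the process, instead of localizing it, is the idea behind the offset complexities of \citet{liang2015}.

\textbf{The method of mixtures} replaces a maximum of exponentials by an integral \citep{robbins1970,delapena2007}. Comparing a Gaussian mixture with a single parameter value through a bound on second derivatives is familiar from regret bounds for Bayesian prediction \citep{kakade2004}. Lemma \ref{lem:integral} combines these two ideas, and we claim no novelty for either.

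\textbf{The Poisson transform} replaces a log-normalizer by a linear term and a free intercept \citep{baker1994,barthelme2015}. Lemma \ref{lem:linearize} is an instance of it. Our contribution is to show that these classical devices suffice for the ExTRA theorem.

\section{The exponential tilt model}
\label{sec:model}

\paragraph{Notation} The source distribution $P$ and the target distribution $Q$ live on $\cX\times[K]$. We observe an i.i.d.\ sample $(X_{P,i},Y_{P,i})$, $i\le n_P$, from $P$ and an independent i.i.d.\ sample $X_{Q,j}$, $j\le n_Q$, from the marginal $Q_X$. Their empirical distributions are $\hP$ and $\hQ_X$. We write $\seta_k(x)=P(Y=k\mid X=x)$, and $\heta$ for an estimate of $\seta$ built from source data. Thus $\heta$ is independent of the target sample, although it may depend on $\hP$. The norm $\|\cdot\|$ is Euclidean.

\paragraph{The model} Fix a statistic $T:\cX\to\reals^p$ and put $S(x)=(1,T(x)^\top)^\top$. A tilt parameter is a vector $\xi=(\xi_1,\dots,\xi_K)\in\reals^D$, where $\xi_k\in\reals^{p+1}$ and $D=K(p+1)$. The first coordinate of $\xi_k$ is the intercept of class $k$. Define
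\[
\omega_\xi(x,y)=\exp\{\xi_y^\top S(x)\},\qquad N(\xi)=\Ex_P[\omega_\xi],\qquad \hN(\xi)=\Ex_{\hP}[\omega_\xi].
\]
The model states that $dQ/dP=\omega^\star:=\omega_{\sxi}$ for some $\sxi$. In particular $N(\sxi)=1$.

\paragraph{Fitting the model} For a probabilistic classifier $\eta$ let $\ell_{\eta,\xi}(x)=\log\sum_{k}\eta_k(x)\,\omega_\xi(x,k)$. The population and empirical objectives are
\[
\fL(\xi)=\Ex_{Q_X}[\ell_{\seta,\xi}]-\log N(\xi),\qquad
\hL(\eta,\xi)=\Ex_{\hQ_X}[\ell_{\eta,\xi}]-\log\hN(\xi).
\]
Let $\iota\in\reals^D$ have ones at the $K$ intercepts and zeros elsewhere. Both objectives are invariant under $\xi\mapsto\xi+t\iota$. ExTRA maximizes $\hL(\heta,\cdot)$ and then shifts the maximizer along $\iota$ to make $\hN$ equal to one. We need only two properties of the result:
\begin{equation}
\label{eq:estimate}
\hN(\hxi)=1,\qquad \hL(\heta,\hxi)\ge\hL(\heta,\sxi).
\end{equation}
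We call any $\hxi$ satisfying \eqref{eq:estimate} an \textbf{ExTRA estimate}, and write $\hat\omega=\omega_{\hxi}$. This covers maximization over $\reals^D$ and over any subset that contains $\sxi$.

\paragraph{Linearizing the normalizer} For the analysis we use the objectives
\[
\fM(\xi)=\Ex_{Q_X}[\ell_{\seta,\xi}]-N(\xi)+1,\qquad
\hM(\eta,\xi)=\Ex_{\hQ_X}[\ell_{\eta,\xi}]-\hN(\xi)+1.
\]
Their advantage is that $\hM(\seta,\xi)-\fM(\xi)$ is a sum of independent centered terms. The next lemma lets us switch to them without changing the estimator.

\begin{lemma}
\label{lem:linearize}
Every ExTRA estimate satisfies $\hM(\heta,\hxi)\ge\hM(\heta,\sxi)$. Moreover, $\fM(\sxi)-\fM(\xi)\ge\fL(\sxi)-\fL(\xi)$ for all $\xi$.
\end{lemma}

\section{Theoretical properties of the estimates}

\subsection{Identifiability and curvature}
\label{sec:growth}

\citet{maity2023} assume that, for some $\mu>0$, the inequality
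\begin{equation}
\label{eq:original}
\fL(\xi)\le\fL(\sxi)+\nabla\fL(\sxi)^\top(\xi-\sxi)-\tfrac\mu2\|\xi-\sxi\|^2
\end{equation}
holds for every $\xi$. Read literally this is impossible, because $\fL$ is constant on the line $\sxi+\reals\iota$. A proof that exploited this fact would say nothing about ExTRA. We work instead under the following condition.

\begin{assumption}
\label{as:growth}
The deterministic set $\Xi\subset\reals^D$ and the constants $\mu,R>0$ are such that every $\xi\in\Xi$ satisfies
\[
\|\xi-\sxi\|\le R\qquad\text{and}\qquad\fM(\sxi)-\fM(\xi)\ge\tfrac\mu2\|\xi-\sxi\|^2.
\]
\end{assumption}

Nothing is lost by this change. Every $\xi$ that satisfies \eqref{eq:original} also satisfies these two inequalities, with the same $\mu$ and an explicit $R$ (Corollary \ref{cor:original}). The next proposition shows that the new condition holds in regular identifiable models. It also covers the natural repair of \eqref{eq:original}, in which distance is measured modulo $\iota$. The proposition plays no part in the proof of the concentration bound.

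\begin{proposition}
\label{prop:growth}
Let $S$ and $\Xi$ be bounded. Assumption \ref{as:growth} holds for some $\mu,R$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The only $\xi$ with $\exp(\ell_{\seta,\xi})=dQ_X/dP_X$ almost surely is $\sxi$, and the matrix $J=\Ex_{Q_X}[\nabla_\xi\ell_{\seta,\sxi}\,(\nabla_\xi\ell_{\seta,\sxi})^\top]$ is nonsingular.
\item For some $\mu_0>0$ and all $\xi\in\Xi$, we have $\fL(\sxi)-\fL(\xi)\ge\frac{\mu_0}{2}\min_{t}\|\xi-\sxi-t\iota\|^2$.
\end{enumerate}
\end{proposition}

Appendix \ref{app:growth} contains the proof and an example. It also shows that $\hL$ can be unbounded above on $\reals^D$, so that some restriction on the search is needed in general.

\subsection{Concentration of the tilt parameters and weights}
\label{sec:concentration}

The other two assumptions are those of \citet{maity2023}. They phrase the first as boundedness of $\cX$, and use it in their proof in the form below.

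\begin{assumption}
\label{as:bounded}
There is a constant $B$ such that $\|S(x)\|\le B$ for all $x\in\cX$.
\end{assumption}

\begin{assumption}
\label{as:classifier}
Write $\seta=\softmax(f^\star)$, where $f^\star$ is the vector of centered logits, and $\heta=\softmax(\hat f)$. There are $c>0$ and a rate $r_{n_P}>0$ such that, for $P_X$-almost every $x$ and all $t>0$,
\[
\Pr\big(\|\hat f(x)-f^\star(x)\|>t\big)\le\exp(-ct^2/r_{n_P}^2).
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions \ref{as:growth}, \ref{as:bounded} and \ref{as:classifier} hold. For $\delta\in(0,1)$ put
\[
A=e^{B(\|\sxi\|+R)},\qquad
\Gamma=\frac D2\log\Big(2+\frac{16AB^2}{\mu}\Big)+\log\frac1\delta,
\]
\[
\varepsilon=\frac{4B}{\mu}\left\{r_{n_P}\sqrt{\frac{2\log(2/\delta)}{c}}+A\sqrt{\Big(\frac1{n_P}+\frac1{n_Q}\Big)\Gamma}\right\}.
\]
For all $n_P,n_Q\ge1$, with probability at least $1-2\delta$, every ExTRA estimate $\hxi\in\Xi$ satisfies
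\[
\|\hxi-\sxi\|\le\varepsilon\qquad\text{and}\qquad\|\hat\omega-\omega^\star\|_\infty\le AB\varepsilon.
\]
\end{theorem}

\begin{corollary}[the theorem of \citealp{maity2023}]
\label{cor:original}
Suppose that Assumptions \ref{as:bounded} and \ref{as:classifier} hold, and let
\[
\alpha_{n_P,n_Q}=r_{n_P}\sqrt{\log n_Q}+\sqrt{K(p+1)/n_P}+\sqrt{K(p+1)/n_Q}.
\]
\begin{enumerate}[label=(\roman*)]
\item Under Assumption \ref{as:growth} there are $k_1,k_2>0$, depending only on $B,\mu,R,c$ and $\|\sxi\|$, with the following property. For any $\delta>0$, with probability at least $1-(2K+1)\delta$, every ExTRA estimate $\hxi\in\Xi$ satisfies
\[
\|\hxi-\sxi\|\le k_1\alpha_{n_P,n_Q}\sqrt{\log(1/\delta)},\qquad
\Ex_P|\hat\omega-\omega^\star|\le k_2\alpha_{n_P,n_Q}\sqrt{\log(1/\delta)}.
\]
\item Assumption \ref{as:growth} holds with $R=4B/\mu$ for the set $\Xi$ of all $\xi$ that satisfy \eqref{eq:original}. Hence, under the original assumption, (i) holds with no restriction on $\hxi$.
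\end{enumerate}
\end{corollary}

Theorem \ref{thm:main} is somewhat sharper than the corollary. It has no factor $\sqrt{\log n_Q}$, it adds $D$ and $\log(1/\delta)$ instead of multiplying them, and its failure probability does not grow with $K$.

\paragraph{The condition $\hxi\in\Xi$} Suppose that ExTRA searches a compact set $\Theta\ni\sxi$, for example a box of coefficient bounds as in \citet{choi2026}. Since $|\log\hN(\xi)|\le B\|\xi\|$, its output always lies in the centered ball of radius $(1+\sqrt K B)\max_{\xi\in\Theta}\|\xi\|$. In case (a) of Proposition \ref{prop:growth} we may take $\Xi$ to be this ball, and the condition holds automatically. If instead $\Xi$ is a small neighborhood of $\sxi$ and $\hxi$ is consistent, as in the original proof, then the failure probability is at most $2\delta+\Pr(\hxi\notin\Xi)$. For large samples this is at most $(2K+1)\delta$.

\section{Conclusion}

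We proved the ExTRA concentration theorem from one comparison of objective values, one Gaussian integral bound, and one application of Jensen's inequality to the classifier error. The argument shares two limitations with the original: the statistic must be bounded, and the constants grow exponentially with $B\|\sxi\|$. It also takes an estimate satisfying \eqref{eq:estimate} as given, and does not show that a gradient method finds one.

\appendix

\section{Proofs}
\label{app:proofs}

We use Hoeffding's lemma \citep{hoeffding1963}: if $|U|\le b$, then $\Ex e^{\lambda(U-\Ex U)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$.

\subsection{Proof of Lemma \ref{lem:linearize}}

Since $\log t\le t-1$, we have $\fM\le\fL$ and $\hM\le\hL$, with equality where $N=1$ and $\hN=1$ respectively. Hence \eqref{eq:estimate} gives
\[
\hM(\heta,\hxi)=\hL(\heta,\hxi)\ge\hL(\heta,\sxi)\ge\hM(\heta,\sxi).
\]
The second claim follows from $\fM(\sxi)=\fL(\sxi)$ and $\fM(\xi)\le\fL(\xi)$. \qed

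\subsection{Proof of Theorem \ref{thm:main}}

The following lemma supplies all the uniformity that we need.

\begin{lemma}
\label{lem:integral}
Let $a,\beta,\sigma>0$ and $\delta\in(0,1)$. Let $Z:\reals^D\to\reals$ be a random function with $\beta$-Lipschitz gradient such that $\Ex e^{\lambda Z(h)}\le e^{\lambda^2\sigma^2\|h\|^2/2}$ for every fixed $h$ and $\lambda>0$. Then with probability at least $1-\delta$,
\[
Z(h)\le a\|h\|^2+\frac{\sigma^2}{a}\Big\{\frac D2\log\Big(2+\frac\beta a\Big)+\log\frac1\delta\Big\}\qquad\text{for all }h\in\reals^D.
\]
\end{lemma}

\begin{proof}
Put $F(h)=Z(h)-a\|h\|^2$, $\lambda=a/\sigma^2$ and $I=\int_{\reals^D}e^{\lambda F(u)}\,du$. By Tonelli's theorem,
\[
\Ex I\le\int e^{-\lambda a\|u\|^2/2}\,du=\Big(\frac{2\pi}{\lambda a}\Big)^{D/2}.
\]
The gradient of $F$ is $(\beta+2a)$-Lipschitz, so $F(h+u)\ge F(h)+\nabla F(h)^\top u-\frac{\beta+2a}{2}\|u\|^2$. Using $e^t\ge1+t$ on the linear term, which then integrates to zero, we get for every $h$
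\[
I\ge e^{\lambda F(h)}\int\big(1+\lambda\nabla F(h)^\top u\big)\,e^{-\lambda(\beta+2a)\|u\|^2/2}\,du
=e^{\lambda F(h)}\Big(\frac{2\pi}{\lambda(\beta+2a)}\Big)^{D/2}.
\]
By Markov's inequality, $I\le\Ex I/\delta$ with probability at least $1-\delta$. On that event $e^{\lambda F(h)}\le(2+\beta/a)^{D/2}/\delta$ for all $h$. Taking logarithms proves the claim.
\end{proof}

\paragraph{Smoothness} The softmax is $1$-Lipschitz: where it takes the value $s$, its Jacobian $\operatorname{diag}(s)-ss^\top$ is symmetric with eigenvalues in $[0,1]$. For $\eta=\softmax(f)$ we have
\begin{equation}
\label{eq:gradient}
\nabla_\xi\ell_{\eta,\xi}(x)=\softmax\big(f(x)+(\xi_k^\top S(x))_{k=1}^K\big)\otimes S(x).
\end{equation}
This gradient therefore has norm at most $B$, is $B^2$-Lipschitz in $\xi$, and is $B$-Lipschitz in $f(x)$.

Let $\phi$ equal the exponential function up to $\log A$ and its tangent line beyond that point. Then $\phi'(t)=\min(e^t,A)$ is bounded by $A$ and is $A$-Lipschitz. Put $\bar\omega_\xi(x,y)=\phi(\xi_y^\top S(x))$. Its gradient in $\xi$ has norm at most $AB$ and is $AB^2$-Lipschitz. Also $\bar\omega_\xi=\omega_\xi$ whenever $\|\xi-\sxi\|\le R$, and so
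\begin{equation}
\label{eq:weights}
\|\omega_\xi-\omega^\star\|_\infty\le AB\|\xi-\sxi\|\qquad\text{for }\xi\in\Xi.
\end{equation}

\paragraph{Bound on the sampling error} For $h\in\reals^D$ define
\[
Z(h)=(\Ex_{\hQ_X}-\Ex_{Q_X})\big[\ell_{\seta,\sxi+h}-\ell_{\seta,\sxi}\big]-(\Ex_{\hP}-\Ex_P)\big[\bar\omega_{\sxi+h}-\bar\omega_{\sxi}\big].
\]
Since $A\ge1$, each bracket is at most $AB\|h\|$ in absolute value and has an $AB^2$-Lipschitz gradient in $h$. Thus $\nabla Z$ is Lipschitz with constant $\beta=4AB^2$. Hoeffding's lemma, applied to the $n_P+n_Q$ independent summands, gives the moment condition of Lemma \ref{lem:integral} with $\sigma^2=A^2B^2(1/n_P+1/n_Q)$. Taking $a=\mu/4$, we obtain with probability at least $1-\delta$
\begin{equation}
\label{eq:sampling}
Z(h)\le\tfrac\mu4\|h\|^2+4\sigma^2\Gamma/\mu\qquad\text{for all }h.
\end{equation}

\paragraph{Bound on the classifier error} Let $U_j=\|\hat f(X_{Q,j})-f^\star(X_{Q,j})\|$, and let $\Delta$ be the average of the $U_j$. By \eqref{eq:gradient}, the function $\hM(\heta,\cdot)-\hM(\seta,\cdot)$ is $B\Delta$-Lipschitz.

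Because $Q_X\ll P_X$ and $\hat f$ is independent of the target sample, each $U_j$ obeys the tail bound of Assumption \ref{as:classifier}. For the convex function $\psi(t)=\exp\{ct^2/(2r_{n_P}^2)\}$ this reads $\Pr(\psi(U_j)>v)\le v^{-2}$ for $v>1$, so $\Ex\psi(U_j)\le2$. Jensen's inequality gives $\Ex\psi(\Delta)\le2$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:classifier}
\Delta\le r_{n_P}\sqrt{2\log(2/\delta)/c}.
\end{equation}

\paragraph{Combining the bounds} Suppose that \eqref{eq:sampling} and \eqref{eq:classifier} hold, which happens with probability at least $1-2\delta$. Let $\hxi=\sxi+h\in\Xi$ be an ExTRA estimate. By Lemma \ref{lem:linearize}, the Lipschitz bound above, Assumption \ref{as:growth} and \eqref{eq:sampling},
\[
\begin{aligned}
0&\le\hM(\heta,\hxi)-\hM(\heta,\sxi)\\
&\le\hM(\seta,\hxi)-\hM(\seta,\sxi)+B\Delta\|h\|\\
&=\fM(\hxi)-\fM(\sxi)+Z(h)+B\Delta\|h\|\\
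&\le-\tfrac\mu4\|h\|^2+4\sigma^2\Gamma/\mu+B\Delta\|h\|.
\end{aligned}
\]
For nonnegative numbers, $x^2\le bx+d^2$ implies $x\le b+d$. Hence $\|h\|\le\frac4\mu(B\Delta+\sigma\sqrt\Gamma)\le\varepsilon$. The bound on the weights follows from \eqref{eq:weights}. \qed

\subsection{Proof of Corollary \ref{cor:original}}

\paragraph{Part (i)} We may assume $\delta<1/3$, since otherwise $1-(2K+1)\delta\le0$. Then $\log(1/\delta)>1$, and so
\[
\varepsilon\le C\big(r_{n_P}+\sqrt{D/n_P}+\sqrt{D/n_Q}\big)\sqrt{\log(1/\delta)},
\]
where $C$ depends only on $B,\mu,c$ and $A$. If $n_Q\ge2$, the sum in parentheses is at most $2\alpha_{n_P,n_Q}$, and Theorem \ref{thm:main} applies. If $n_Q=1$, then $\alpha_{n_P,n_Q}\ge1$ and the bound $\|\hxi-\sxi\|\le R$ suffices. So we can take $k_1=\max(2C,R)$ and, by \eqref{eq:weights}, $k_2=ABk_1$.

\paragraph{Part (ii)} Put $d_\xi=\ell_{\seta,\xi}-\ell_{\seta,\sxi}$, so that $|d_\xi|\le B\|\xi-\sxi\|$. The model gives $dQ_X/dP_X=\exp(\ell_{\seta,\sxi})$, and therefore
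\begin{equation}
\label{eq:normalizer}
N(\xi)=\Ex_{P_X}[\exp(\ell_{\seta,\xi})]=\Ex_{Q_X}[e^{d_\xi}].
\end{equation}
Thus $\fL(\sxi)-\fL(\xi)=\log\Ex_{Q_X}[e^{d_\xi}]-\Ex_{Q_X}[d_\xi]$. This is nonnegative by Jensen's inequality, so $\nabla\fL(\sxi)=0$. Any $\xi$ satisfying \eqref{eq:original} therefore has
\[
\tfrac\mu2\|\xi-\sxi\|^2\le\fL(\sxi)-\fL(\xi)\le2B\|\xi-\sxi\|.
\]
This gives $\|\xi-\sxi\|\le4B/\mu$, and Lemma \ref{lem:linearize} gives the required inequality for $\fM$. \qed

\section{Details on the curvature condition}
\label{app:growth}

Nothing in this appendix is used in Appendix \ref{app:proofs}.

\subsection{Proof of Proposition \ref{prop:growth}}

Choose $B$ and $R>0$ so that $\|S\|\le B$ on $\cX$ and $\|\xi-\sxi\|\le R$ on $\Xi$.

\paragraph{Case (a)} By \eqref{eq:normalizer}, $\fM(\sxi)-\fM(\xi)=\Ex_{Q_X}[e^{d_\xi}-1-d_\xi]$. This function of $\xi$ is smooth and nonnegative. It vanishes only if $d_\xi=0$ almost surely, that is, only at $\sxi$. Its Hessian at $\sxi$ is $J$, which is positive definite. Its ratio to $\|\xi-\sxi\|^2$ is therefore bounded away from zero near $\sxi$ by Taylor's theorem, and on the rest of the ball $\|\xi-\sxi\|\le R$ by compactness.

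\paragraph{Case (b)} For $\xi\in\Xi$ write $\xi-\sxi=h+t\iota$ with $h\perp\iota$, and put $v=\log N(\xi)=t+\log N(\sxi+h)$. By \eqref{eq:normalizer}, $|v|\le BR$ and $|v-t|\le B\|h\|$. Hence
\[
\|\xi-\sxi\|^2=\|h\|^2+Kt^2\le(1+2KB^2)\|h\|^2+2Kv^2,
\]
while
\[
\fM(\sxi)-\fM(\xi)=\fL(\sxi)-\fL(\xi)+e^v-1-v\ge\tfrac{\mu_0}2\|h\|^2+\tfrac12e^{-BR}v^2.
\]
So we can take $\mu=\min\{\mu_0/(1+2KB^2),\,e^{-BR}/(2K)\}$. \qed

\subsection{Two examples}

\paragraph{A model that satisfies the condition} Let $K=2$, let $P_X$ be uniform on $\{0,1\}^2$, and take $T(x)=x_1$ and $\seta_1(x)=(1+x_2)/3$. Let $\sxi$ be any parameter with $N(\sxi)=1$. Writing $\xi_k=(\alpha_k,\theta_k)$, we have for $x_1\in\{0,1\}$
\[
\begin{pmatrix}\exp\ell_{\seta,\xi}(x_1,0)\\ \exp\ell_{\seta,\xi}(x_1,1)\end{pmatrix}
=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix}
\begin{pmatrix}e^{\alpha_1+\theta_1x_1}\\ e^{\alpha_2+\theta_2x_1}\end{pmatrix}.
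\]
The matrix is invertible. So the map from $\xi\in\reals^4$ to the four values of $\ell_{\seta,\xi}$ is injective and has an invertible Jacobian. Since $Q_X$ gives positive mass to all four points, case (a) applies. Assumption \ref{as:growth} thus holds on every bounded set.

\paragraph{A sample with no unrestricted maximizer} Let $K\ge2$. Suppose that some $T(X_{Q,j})$ lies outside the convex hull of the points $T(X_{P,i})$ with $Y_{P,i}=1$. Then there is a vector $u\in\reals^{p+1}$ with $u^\top S(X_{Q,j})>0$ and $u^\top S(X_{P,i})\le0$ for all these $i$. Let $\xi=(tu,0,\dots,0)$ with $t\to\infty$. Along this ray $\hN(\xi)\le1$ and $\ell_{\heta,\xi}\ge\log\heta_2>-\infty$ at every target point, while $\ell_{\heta,\xi}(X_{Q,j})\to\infty$. Hence $\hL(\heta,\xi)\to\infty$.

\end{document}
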